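# Polylogarithmic Hardness of Single-Commodity Robust Network Design with Finite and Hose Demand Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-commodity Robust Network Design problem (sRND) asks for cheapest integral edge capacities that can route every demand of an uncertainty set in an undirected graph with $n$ nodes. We show that for no $\varepsilon>0$ can it be approximated within $(\log n)^{1/3-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms. This holds for explicit lists of at most $\log n$ scenarios, where the linear relaxation is easy to solve. It also holds for Hose polytopes in which every interval is $[-1,1]$ or $\{0\}$. One reduction proves both statements. We complement it with an $O(\sqrt{\log n})$-approximation algorithm for Hose polytopes with integral bounds whose interval midpoints sum to zero.

## 1 Introduction

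In the sRND problem of Buchheim, Liers and Sanità [8], capacities are bought before the supplies and demands of a single commodity are known. The flow is chosen afterwards. Cacchiani, Jünger, Liers, Lodi and Schmidt [9] solve the problem by branch-and-cut for two kinds of uncertainty sets: finite scenario lists and a single-commodity Hose polytope. They show that cut-set inequalities can be separated in polynomial time for lists, and that their separation is NP-hard for the Hose polytope. This leaves open how close to the optimum an efficient algorithm, or an efficiently solvable relaxation, can be guaranteed to come in either model.

Tree embeddings [13] give an $O(\log n)$-approximation. For lists, the strongest published lower bound that we know is APX-hardness, which already holds for Steiner Tree. Oriolo, Sanità and Zenklusen [24] ask whether a constant ratio is possible with a single sink. Guruganesh, Iglesias, Ravi and Sanità [15] conjecture that it is, and prove NP-hardness for two scenarios. For the Hose polytope, separation contains Uniform Sparsest Cut. A recent preprint [23] claims that the latter is NP-hard to approximate within any constant. By the Lagrangian argument of Al-Najjar, Ben-Ameur and Leguay [1], this would exclude constant ratios for the Hose model.

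Polylogarithmic lower bounds are known for other models. Andrews [3] proves one for buy-at-bulk design, and Olver and Shepherd [22] transfer it to robust design with static single-path routing. Both have many commodities. The bound $\Omega(\log n/\log\log n)$ of [1], under the Exponential Time Hypothesis, concerns fractional capacities and uses polytopes that themselves encode a hard problem. None of these results applies to single-commodity lists or to the Hose polytope.

**Our contribution.** We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, the sRND problem has no $(\log n)^{1/3-\varepsilon}$-approximation in either model (Theorem 9). If NP has no randomized subexponential algorithms, the bound becomes $\Omega((\log n)^{1/3}/(\log\log n)^2)$. The bounds apply to estimating the optimum value. Under these assumptions, therefore, no polynomially separable family of valid inequalities brings the cut-set relaxation within these factors on all instances.

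We also give a deterministic $O(\sqrt{\log n})$-approximation for Hose polytopes with integral bounds and balanced midpoints (Theorem 15). This class contains our hard instances, so under the first assumption its best ratio has an exponent between $1/3$ and $1/2$. We do not close this gap. Our hard instances have many sinks, so we make no claim about the single-sink case.

The reduction places a sparse random graph on a high-dimensional torus. The graph has large cuts, but its short paths move only about as far as a random walk does. A network profits from this graph only if it branches often. We attach labels from a constraint satisfaction problem to the nodes. A satisfying assignment then selects a cheap subnetwork that branches everywhere. If there is no such assignment, every affordable subnetwork is almost a forest outside a small overloaded region.

Several ingredients have precedents. Combining a PCP with random graphs of high girth is Andrews' idea [3]. Products in which a step changes few coordinates are used by Khot [18]. Locally sparse graphs and their partitions appear in integrality gap constructions [4, 10], recently for 0-Extension [11]. We also use ball growing [21], cut sampling [17] and a discrete form of the rotation argument in [19]. Our rounding step is related to that of Lau and Zhou [20].

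**General notation and problem definition.** An instance consists of a connected graph $G=(V,E)$, costs $c\ge 0$ and a set $\mathfrak D\subseteq\mathbb R^V$ of vectors with sum zero. We write $b(S)=\sum_{v\in S}b_v$, and likewise for edge sets. Capacities $u$ route every $b\in\mathfrak D$ if and only if

$$u(\delta(S))\ \ge\ R_S:=\max_{b\in\mathfrak D}|b(S)|\qquad\text{for all }S\subseteq V$$

[9, Theorem 2]. We denote the minimum of $c(u)=\sum_e c_eu_e$ over integral feasible $u$ by $\mathrm{opt}(\mathfrak D)$, and over fractional ones by $\mathrm{lp}(\mathfrak D)$. If $u$ routes $b$, flow conservation gives

$$\sum_{v}b_v\psi(v)\ \le\sum_{e=\{v,v'\}}u_e\,|\psi(v)-\psi(v')|\qquad\text{for all }\psi:V\to\mathbb R. \tag{1}$$

A Hose polytope has the form $\mathfrak H=\{b: b^{min}\le b\le b^{max},\ b(V)=0\}$. We write $\mathfrak H_T$ if the intervals are $[-1,1]$ on a set $T$ and $\{0\}$ elsewhere. Then $R_S=\min\{|T\cap S|,|T\setminus S|\}$.

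For a symmetric matrix $Q$, we denote by $Q[Y]$ the principal submatrix on $Y$ and by $\|Q\|$ the spectral norm. The least number of edges whose deletion turns a graph $H$ into a forest is $\mathrm{cyc}(H)$. Logarithms are natural.

**Organisation of the article.** Section 2 builds the network used for both models. Section 3 shows that a short scenario list is expensive if the constraints cannot be satisfied. Section 4 shows that the whole Hose polytope is cheap if they can, derives the hardness results and presents the algorithm.

## 2 A Common Reduction for Finite and Hose Demand Sets

### 2.1 A Product of Constraint Graphs

We start from the bounded-degree form of the PCP theorem, with an expander of trivial constraints superimposed.

**Theorem 1** ([12]). *There are constants $d,s\in\mathbb N$ and $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a $d$-regular loopless multigraph on $N$ variables whose normalized adjacency matrix has second eigenvalue at most $1-\gamma$. Each edge carries a constraint on the values in $[s]$ of its ends. Decide whether some assignment satisfies all constraints (yes-instance) or every assignment violates at least a $\gamma$-fraction of them (no-instance).*

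Let $M((x,a),(x',a'))$ be $1/d$ times the number of edges between $x$ and $x'$ that accept the values $a$ and $a'$. The matrix $M$ is symmetric and has row sums at most $s$.

For an integer $K$, a *site* is a tuple $X\in[N]^K$. A *state* over $X$ is a pair $(X,A)$ with $A\in[s]^K$. Let $M_i$ act on states by applying $M$ to $(X_i,A_i)$ and fixing the other coordinates, and put

$$Q:=\frac1K\sum_{i=1}^K M_i .$$

A *move* is a transition with a positive entry in $Q$. A state has at most $Kds$ moves, and the row sums of $Q$ are at most $s$.

**Lemma 2.** *There are constants $\eta,\zeta>0$ such that, in a no-instance, $\|Q[Y]\|\le1-\eta$ for every set $Y$ with at most $e^{\zeta K}$ states over each site.*

*Proof.* First fix an assignment, and let $M'$ be the submatrix of $M$ on its $N$ pairs. For a unit vector $h\ge0$,

$$\theta:=1-h^TM'h=\frac1d\sum_{\text{satisfied }xx'}(h_x-h_{x'})^2+\nu(h)^2,\qquad \nu(h)^2:=\frac1d\sum_{\text{violated }xx'}(h_x^2+h_{x'}^2).$$

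Let $\bar h$ be the projection of $h$ onto the constant vectors. Since $h\ge 0$, the spectral gap gives $\theta\ge\gamma\|h-\bar h\|^2$. The seminorm $\nu$ is bounded by the Euclidean norm, and $\nu(\bar h)\ge\sqrt\gamma\,\|\bar h\|$. Hence

$$1\le\|\bar h\|+\|h-\bar h\|\le\gamma^{-1/2}\big(\nu(h)+\|h-\bar h\|\big)+\|h-\bar h\|\le3\sqrt\theta/\gamma .$$

Thus $\|M'\|\le1-2\eta$ for $\eta:=\gamma^2/18$.

Now let $f\ge0$ be a unit vector supported on $Y$, and draw $(X,A)$ with probability $f(X,A)^2$. Write $\mathsf H$ for entropy. For a coordinate $i$, split $f=f'+f''$, where $f'$ keeps one largest entry for each value of $(X,A_{-i})$. Since $1-\pi\le-\log\pi$,

$$\|f''\|^2=\mathbb E\big[1-\max_a\Pr(A_i=a\mid X,A_{-i})\big]\le \mathsf H(A_i\mid X,A_{-i}).$$

Once the other coordinates are fixed, $f'$ is supported on one assignment. Therefore

$$f^TM_if=f'^TM_if'+f''^TM_i(f+f')\le1-2\eta+2s\|f''\|.$$

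By the chain rule, $\sum_i\mathsf H(A_i\mid X,A_{-i})\le\mathsf H(A\mid X)\le\zeta K$. Averaging over $i$ gives $f^TQf\le1-2\eta+2s\sqrt\zeta$. We choose $\zeta:=(\eta/2s)^2$. As $Q$ is non-negative, it suffices to consider $f\ge0$. □

### 2.2 Construction of the Network

Let $\alpha\ge\log N$ be a sufficiently large odd integer. Asymptotic notation refers to $\alpha\to\infty$. Put

$$L=\alpha^2,\quad w=\alpha^5,\quad \Delta=wL,\quad g=\lceil C_1\log\alpha\rceil,\quad k=\lceil C_2L\log\alpha\rceil,\quad K=\lceil C_3\alpha^3\log^2\alpha\rceil,$$

and $D=\Delta s^g=\alpha^{O(1)}$. Choosing the constants $C_1,C_2,C_3$ in this order, we ensure

$$\Delta(1-\eta)^g\le\frac1{200L},\qquad 9L^2D^{7L}\le2^k, \tag{2}$$

$$(Kds+1)^{8Lg}\le e^{\zeta K/2},\qquad 2\alpha wL^{k+1}\le e^{\zeta K/4},\qquad 2(2Kd)^{g\alpha^3}\le e^{\zeta K/4}. \tag{3}$$

A *point* is an element of the torus $\mathbb Z_L^k$. For $y\in\mathbb Z_L$, let $|y|$ be its cyclic distance from $0$. Let $\mathrm{dist}(z,z')=\sum_i|z_i-z_i'|$. Let $J$ be the transition matrix of the walk on points that adds a uniformly random vector from $\{\pm1\}^k$.

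**Inner graph.** The *inner nodes* are the triples $(z,X,A)$ of a point and a state. The random graph $\Gamma$ on them contains each possible edge independently, with probability given by the corresponding entry of

$$p:=\Delta\cdot J\otimes Q^g .$$

The matrix $p$ is symmetric, has zero diagonal and has entries at most $D2^{-k}\le1$.

An edge of $\Gamma$ is *bad* in either of two cases:

1. It lies on a cycle with at most $7L$ edges.
2. It is the first edge of a path with at most $L$ edges whose ends have points at distance more than $3\alpha k$.

All other edges are *good*. Breadth-first search recognizes both cases. Good edges cost $1$ and bad edges cost $L$.

**Hubs and terminals.** There is a *hub* for each of the $q:=L^kN^K$ pairs $(z,X)$. Fix a regular multigraph of constant degree $d'$ and edge expansion at least $1$ on the sites [2]. The following edges cost $L$:

- *access edges* from the hub $(z,X)$ to every inner node $(z,X,A)$;
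- *expander edges* from $(z,X)$ to $(z,X')$, for every edge $XX'$ of the expander;
- edges from $(z,X)$ to $(z',X)$ with $\mathrm{dist}(z,z')=1$, which only serve to make the graph connected.

Finally, we attach $w$ leaves to each hub by edges of cost $0$. A leaf has the point and site of its hub. The leaves form the terminal set $T$. The resulting graph $G$ has $n$ nodes, where

$$\log n=\Theta(\alpha^3\log^2\alpha\,\log N)=O(\alpha^4\log^2\alpha). \tag{4}$$

It can be sampled, up to negligible error, in time polynomial in $n$.

**Scenarios.** Define $\sigma:\mathbb Z_L\to\{-1,0,1\}$ to be $-1$ on $\lfloor L/4\rfloor$ residues with smallest $|y|$, to be $+1$ on $\lfloor L/4\rfloor$ residues with largest $|y|$, and to be $0$ elsewhere. Then

$$\sum_y\sigma(y)=0,\qquad\sum_y\sigma(y)|y|\ge L^2/25. \tag{5}$$

For $i=1,\dots,k$, the scenario $b^i$ has the value $\sigma(z_i)$ on each terminal with point $z$, and $0$ outside $T$. The list $\mathfrak L=\{b^1,\dots,b^k\}$ satisfies $\mathfrak L\subseteq\mathfrak H_T$ and $k\le\log n$.

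**Lemma 3.** *Conditioned on being present in $\Gamma$, an edge is bad with probability at most $1/L$.*

*Proof.* All entries of positive powers of $J$ are at most $2^{-k}$. So the expected number of cycles of length $\ell$ through the edge is at most $D^{\ell-1}2^{-k}$.

A sum $\xi$ of at most $L=\alpha^2$ independent signs satisfies $\mathbb E e^{|\xi|/\alpha}\le2e^{1/2}$. Hence at most $L$ steps of $J$ cover a distance above $2\alpha k$ with probability at most $(2e^{-3/2})^k\le2^{-k}$. The given edge itself covers distance $k$. For each of its two directions, the expected number of offending paths of length $\ell$ is thus at most $D^{\ell-1}2^{-k}$.

The total is at most $9LD^{7L}2^{-k}$, and (2) applies. □

## 3 A Lower Bound for the Finite Scenario List

Throughout this section we are given a no-instance.

### 3.1 Light Subgraphs Are Almost Forests

Call a set of inner nodes *light* if it has at most $e^{\zeta K/2}$ nodes over each site. A union bound over all light sets would be too expensive. We take one over small dominating sets and explore the graph from there.

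**Lemma 4.** *With probability $1-o(1)$, the following holds for every non-empty light set $Z$. Let $H\subseteq\Gamma$ contain $Z$ and have no cycle with at most $7L$ edges. If every node of $H$ is within $3L$ edges of $Z$ in $H$, then $\mathrm{cyc}(H)\le42L|Z|\log n$.*

*Proof.* Fix $Z$. Let $U$ be the set of inner nodes whose state is within $3Lg$ moves of a state of $Z$. Let $U^+$ be the set of states within $4Lg$ such moves. Neither set depends on $\Gamma$.

Within $4Lg$ moves, a given site can be reached from at most $(Kds+1)^{4Lg}$ sites, and a given state reaches at most that many states. By (3), $U^+$ has at most $e^{\zeta K}$ states over each site. A sequence of $g$ moves that starts at a state of $U$ stays in $U^+$. Hence $p[U]$ is a principal submatrix of $\Delta J\otimes(Q[U^+])^g$. Lemma 2 and (2) give

$$\|p[U]\|\le\lambda:=1/(200L).$$

We maintain a node set $Y$, initially $Z$, and an edge set $F$, initially empty. An *ear* is a path in the complete graph on $U$ with distinct ends in $Y$, no interior node in $Y$, at most $7L$ edges and no edge in $F$. While an untested ear exists, take the first one in a fixed order and test whether all its edges belong to $\Gamma$. If they do, the test is a *success*, and we add its nodes to $Y$ and its edges to $F$. We also stop after $h:=\lceil6|Z|\log n\rceil$ successes.

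Let $\pi_j$ be the product of the probabilities of the edges on the $j$-th tested ear. The history before this test states that the edges of $F$ are present, together with decreasing events on the other edges. By Harris' inequality [16], the test succeeds with conditional probability at most $\pi_j$. Therefore

$$\exp\Big(\#\text{successes}-2\sum_j\pi_j\Big)$$

is a supermartingale. The final set $Y$ has at most $|Z|+7Lh\le8Lh$ nodes, and every tested ear has both ends in it. Consequently,

$$\sum_j\pi_j\le\sum_{\ell\ge1}\mathbf 1_Y^T\,p[U]^\ell\,\mathbf 1_Y\le2\lambda|Y|\le h/10 .$$

The probability of $h$ successes is thus at most $e^{-h/2}\le n^{-3|Z|}$. Summing over all $Z$ gives $o(1)$.

Suppose that the process for $Z$ ends with fewer than $h$ successes. Then $|F|\le42L|Z|\log n$, and $\Gamma$ contains no ear for the final pair $(Y,F)$. Let $H$ be as in the statement. Its nodes lie in $U$. The edges of $F$ have both ends in $Y$, so every node of $H$ is within $3L$ edges of $Y$ in $H-F$.

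Grow a breadth-first forest in $H-F$ from the roots $Y\cap V(H)$. An edge of $H-F$ outside this forest would close a cycle with at most $6L+1$ edges, or form an ear between two roots. Both are excluded, so $H-F$ is a forest. □

From now on we assume the conclusion of Lemma 4, and put $\epsilon:=20\log L/L$.

**Lemma 5.** *Every subgraph $H\subseteq\Gamma$ with only good edges and a light node set satisfies $\mathrm{cyc}(H)\le2\epsilon|E(H)|$.*

*Proof.* We use induction on $|E(H)|$ and discard isolated nodes. Let $a_j(v)$ be the number of edges of $H$ that have an end within $j$ edges of $v$.

Suppose that $a_{j+1}(v)\le(1+\epsilon)a_j(v)$ for some $v$ and some $0\le j<L$. The edges counted by $a_j(v)$ form a tree, because $H$ has no short cycle. Deleting the at most $\epsilon a_j(v)$ further edges counted by $a_{j+1}(v)$ makes this tree a component. We remove it and apply induction to the rest.

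Otherwise, $a_L(v)\ge(1+\epsilon)^L\ge L^{10}$ for all $v$. Let $Z$ be a maximal set of nodes with pairwise distances above $2L+1$ in $H$. The edge sets counted by $a_L(v)$ for $v\in Z$ are disjoint, so $|Z|\le|E(H)|/L^{10}$. By maximality, Lemma 4 applies. Since $\log n\le L^3$ by (4), it gives $\mathrm{cyc}(H)\le42L^{-6}|E(H)|\le2\epsilon|E(H)|$. □

### 3.2 Node Potentials for Integral Capacities

**Theorem 6.** *For a no-instance, $\mathrm{opt}(\mathfrak L)=\Omega(qwL\cdot\alpha/\log\alpha)$ with probability $1-o(1)$.*

*Proof.* Let $u$ be integral and feasible for $\mathfrak L$. We may assume $c(u)\le\alpha qwL$. We construct one potential per scenario and apply (1).

*Overloaded sites.* An inner node is *used* if it is incident to an edge of $\Gamma$ with positive capacity. By integrality, at most $2c(u)$ nodes are used. A site is *heavy* if more than $e^{\zeta K/2}$ used nodes lie over it. By (3), the fraction of heavy sites is at most $e^{-\zeta K/4}$.

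Call two sites adjacent if they are joined by an expander edge, or by $g$ steps that each replace one variable by a neighbor in the constraint graph. The ends of any edge of $G$ have equal or adjacent sites. A closed neighborhood contains at most $(2Kd)^g$ sites. Using the distance defined by this adjacency, put

$$\chi(X):=\min\{1,\ \alpha^{-3}\cdot(\text{distance from }X\text{ to the heavy sites})\}.$$

By the last inequality in (3), $\chi=1$ on at least half of the sites.

*Clustering.* Let $H$ consist of the good edges with positive capacity that have no end over a heavy site. Its node set is light. Let $F$ be a spanning forest of $H$ with maximum $u$-weight. For every $j\ge1$, it contains a spanning forest of $H_j:=\{e\in H:u_e\ge j\}$. Lemma 5 gives

$$u(H\setminus F)=\sum_{j\ge1}\mathrm{cyc}(H_j)\le2\epsilon\,u(H).$$

Root the trees of $F$ and group their edges by depth modulo $L$. Delete the group of least weight, which is at most $u(H)/L$. We call the remaining trees *clusters*. The edges of $H$ between different clusters have total capacity at most $(2\epsilon+1/L)\,c(u)$.

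For a node $v$ in a cluster, let $y(v)$ be the point of the top node of that cluster. For every other node of $G$, let $y(v)$ be its own point. A node reaches its top node along fewer than $L$ good edges. So $y(v)$ is always within distance $3\alpha k$ of the point of $v$. It follows that $\mathrm{dist}(y(v),y(v'))\le7\alpha k$ for every edge $\{v,v'\}$ of $G$.

*Potentials.* Let $X(v)$ be the site of $v$, and define vectors in $\mathbb R^k$ by

$$\varphi(z):=\frac\alpha k\,(|z_1|,\dots,|z_k|),\qquad\psi(v):=\chi(X(v))\,\varphi(y(v)).$$

We have $\|\varphi(z)\|_1\le\alpha^3$, and $\chi$ changes by at most $\alpha^{-3}$ along an edge. For every edge $\{v,v'\}$, therefore,

$$\|\psi(v)-\psi(v')\|_1\le1+\min\{\chi(X(v)),\chi(X(v'))\}\cdot\|\varphi(y(v))-\varphi(y(v'))\|_1\le1+7L .$$

On an edge of cost $0$, the left hand side is zero. On an edge of cost $L$, it is at most $8L$. On a good edge with positive capacity, it is at most $1$ unless the edge belongs to $H$ and joins different clusters. Hence

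$$\sum_{e=\{v,v'\}}u_e\|\psi(v)-\psi(v')\|_1\le8c(u)+7L(2\epsilon+1/L)\,c(u)=O(\log\alpha)\,c(u).$$

On the other hand, (5) gives

$$\sum_{i=1}^k\sum_vb^i_v\psi_i(v)=w\sum_X\chi(X)\sum_{i=1}^k\frac\alpha k\sum_z\sigma(z_i)|z_i|\ \ge\ \frac{\alpha qwL}{50}.$$

Apply (1) to $b^i$ and $\psi_i$, and sum over $i$. The claim follows. □

## 4 Robust Network Design with Hose Demands

### 4.1 Cheap Capacities from a Satisfying Assignment

Consider a yes-instance with a satisfying assignment $a$. To each hub $(z,X)$ it assigns the *selected* inner node $(z,X,(a(X_1),\dots,a(X_K)))$. We use the pairs $(z,X)$ to index both.

Let $P$ be the walk on sites that replaces a random coordinate by a random neighbor in the constraint graph. On the selected states, $Q$ equals $P$. Hence $p':=\Delta J\otimes P^g$ is entrywise at most $p$ on the selected nodes. Keep each edge $e$ of $\Gamma$ between selected nodes independently with probability $p'_e/p_e$. This gives a subgraph $\Gamma'$ with independent edges of probabilities $p'_e$.

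For a set $S$ of pairs $(z,X)$, let $\delta'(S)$ be its cut in $\Gamma'$ and $\delta''(S)$ its cut in the expander edges. Put $C:=4d'+6$.

**Lemma 7.** *With probability $1-o(1)$, every $S$ with $|S|\le q/2$ satisfies*

$$|\delta'(S)|+w|\delta''(S)|\ge w|S|/C .$$

*Proof.* Let $\theta_X$ be the fraction of points $z$ with $(z,X)\in S$. Let $S'$ consist of all pairs $(z,X)$ with $\theta_X>1/2$, and put

$$m:=|S\triangle S'|=q\,\mathbb E_X\min\{\theta_X,1-\theta_X\}.$$

The expander gives $|\delta''(S')|\ge\min\{|S'|,q-|S'|\}\ge|S|-m$. Thus $|\delta''(S)|\ge|S|-(d'+1)m$.

We next show $\mathbb E|\delta'(S)|\ge wm/2$, using a random path $(z^j,X^j)_{j=0}^{L-1}$. The sites follow the walk $P^g$ from a uniform start. Independently, $z^0$ is uniform. For each torus coordinate, independently choose $r\in\{0,\dots,L-1\}$ uniformly. Then choose a uniformly random sequence of $L-1$ signs with exactly $r$ plus signs, and use it as the steps in that coordinate.

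Each single sign is fair. So each step of the path has the distribution $p'/(\Delta q)$ and crosses the cut with probability $2\,\mathbb E|\delta'(S)|/(\Delta q)$. The total displacement $2r-(L-1)$ is uniform modulo the odd number $L$. Hence $z^0$ is uniform even when the sites and $z^{L-1}$ are given, and $S$ separates the two ends with probability at least $m/q$. A union bound over the steps gives

$$\frac mq\le L\cdot\frac{2\,\mathbb E|\delta'(S)|}{\Delta q},$$

as required.

The left hand side in the lemma therefore has expectation at least

$$w\max\{m/2,\ |S|-(d'+1)m\}\ge2w|S|/C.$$

It is a sum of independent $0/1$ variables, some of them constant. By the Chernoff bound, it falls below $w|S|/C$ with probability at most $e^{-w|S|/(4C)}$. This is at most $q^{-3|S|}$, since $\log q=o(w)$ by (4). Summing over $S$ finishes the proof. □

**Theorem 8.** *For a yes-instance, $\mathrm{opt}(\mathfrak H_T)=O(qwL)$ with probability at least $9/10$.*

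*Proof.* Install the following capacities:

- $C$ on the edges of $\Gamma'$;
- $Cw$ on the expander edges;
- $(Cd'+1)w$ on the access edges of selected nodes;
- $1$ on the edges of the leaves.

Consider a cut. Moving a leaf to the side of its hub saves capacity $1$ and changes $R_S$ by at most $1$. Next, moving a hub and its leaves to the side of its selected node saves capacity at least $w$ and changes $R_S$ by at most $w$. Neither operation increases the slack of the cut-set inequality. For the resulting cuts, the inequality is Lemma 7.

The expected number of edges of $\Gamma'$ is $q\Delta/2$. By Lemma 3, each has conditional expected cost at most $2$. The other capacities cost $O(qwL)$. Since $\Delta=wL$, Markov's inequality gives the claim. □

### 4.2 Complexity of Approximation

**Theorem 9.** *Consider the sRND problem on graphs with $n$ nodes, restricted to either of the following classes:*

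- *lists of at most $\log n$ scenarios with entries in $\{-1,0,1\}$;*
- *Hose polytopes $\mathfrak H_T$.*

*For each class, and for randomized polynomial time algorithms that only have to estimate the optimum value, the following holds.*

*(a) For no $\varepsilon>0$ is the ratio $(\log n)^{1/3-\varepsilon}$ achievable, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*(b) No ratio $o\big((\log n)^{1/3}/(\log\log n)^2\big)$ is achievable, unless every problem in NP has randomized algorithms with running time $2^{O(N^\varepsilon)}$ on inputs of size $N$, for all $\varepsilon>0$.*

*Proof.* Since $\mathfrak L\subseteq\mathfrak H_T$, we have $\mathrm{opt}(\mathfrak L)\le\mathrm{opt}(\mathfrak H_T)$. By Theorems 6 and 8, with probability at least $9/10$, both optima are $O(qwL)$ for a yes-instance and $\Omega(qwL\alpha/\log\alpha)$ for a no-instance. An algorithm with ratio $o(\alpha/\log\alpha)$ therefore decides the problem of Theorem 1 with bounded error, in time polynomial in $n$.

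For (a), assume $\varepsilon<1/3$ and take $\alpha=\Theta((\log N)^{1/\varepsilon})$. By (4), $\log n=\Theta(\alpha^{3+\varepsilon}\log^2\alpha)$. Hence $n$ is quasi-polynomial in $N$, and $(\log n)^{1/3-\varepsilon}=o(\alpha/\log\alpha)$.

For (b), take $\alpha=\Theta(N^\beta)$ for a fixed $\beta>0$. Then $\log n=\Theta(\alpha^3\log^3\alpha)$, so

$$\alpha/\log\alpha=\Theta\big((\log n)^{1/3}/(\log\log n)^2\big).$$

The running time is $\exp(O(N^{3\beta}\log^3N))$, and $\beta$ is arbitrary. □

The same bounds hold for the Network Containment Problem of Pesenti, Rinaldi and Ukovich [25]. There, each pairwise demand $r_{ij}$ ranges over an interval, and $b_i=\sum_j(r_{ij}-r_{ji})$.

**Corollary 10.** *Statements (a) and (b) hold for the Network Containment Problem with integral capacities and rational demand bounds.*

*Proof.* Let $r_{ij}\in[0,2/|T|]$ for distinct terminals $i,j$, and let all other demands be zero. Then $R_S=2|T\cap S|\,|T\setminus S|/|T|$. This lies between one and two times the requirement for $\mathfrak H_T$, so the optima differ by a factor of at most $2$. □

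### 4.3 An Approximation Algorithm for Balanced Hose Demands

Let $\mathfrak H$ be a non-empty Hose polytope with integral bounds. Put

$$\omega:=b^{max}-b^{min},\qquad B^+:=b^{max}(V),\qquad B^-:=-b^{min}(V),\qquad W:=\omega(V)=B^++B^-.$$

If $\min\{B^+,B^-\}=0$, then $\mathfrak H$ is a single scenario and a minimum cost flow is optimal. Otherwise, we define the *imbalance*

$$\kappa:=W/\min\{B^+,B^-\}.$$

It equals $2$ exactly when the interval midpoints sum to zero. This is the case for $\mathfrak H_T$, and for any symmetric deviations from a balanced nominal demand.

We contract the edges of cost zero and add up the intervals of their ends. Let $T$ now denote the set of nodes with $\omega_i>0$, and let $t=|T|$. We may assume $t\ge2$. Let $\ell$ be the shortest path metric on $T$. Our lower bound is

$$\mu:=\max_f\ \min_{r\in\mathbb R}\ \sum_{i\in T}\omega_i|f(i)-r|,$$

where $f:T\to\mathbb R$ ranges over the functions that are $1$-Lipschitz for $\ell$. The inner minimum is attained at a weighted median of $f$.

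**Lemma 11.** $\mu\le\kappa\cdot\mathrm{lp}(\mathfrak H)$.

*Proof.* Take an optimal $f$ with weighted median $r$, and extend it to a $1$-Lipschitz function on $V$. Put $y_i=\omega_i$ if $f(i)>r$ and $y_i=-\omega_i$ if $f(i)<r$. Choose the remaining $y_i\in[-\omega_i,\omega_i]$ so that $y(V)=0$. Then $\sum_iy_if(i)=\mu$. Both vectors $b^{min}+(B^-/W)\,\omega\pm y/\kappa$ belong to $\mathfrak H$. Apply (1) to them with $\psi=\pm f$, respectively, and take the average. □

A semimetric is of *negative type* if it consists of squared Euclidean distances. We use the following embedding results of Bourgain [7] and of Arora, Rao and Vazirani [5], in the weighted form given in [14]. For every semimetric $\rho$ on $t$ points and all weights $\omega\ge0$, there is a real function $f$, $1$-Lipschitz for $\rho$, with

$$\sum_{i<j}\omega_i\omega_j\rho_{ij}\le\Lambda\sum_{i<j}\omega_i\omega_j|f(i)-f(j)|.$$

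Here $\Lambda=O(\log t)$ in general, and $\Lambda=O(\sqrt{\log t})$ if $\rho$ is of negative type. If $\rho\le\ell$, then $f$ is also $1$-Lipschitz for $\ell$. The triangle inequality through its median then yields

$$\sum_{i<j}\omega_i\omega_j\rho_{ij}\le\Lambda W\mu. \tag{6}$$

We first buy fractional capacities on pairs of nodes of $T$, at the prices $\ell$.

**Lemma 12.** *In polynomial time we can find $x\ge0$ on these pairs with $\ell^Tx=O(\mu\sqrt{\log t})$ and*

$$x(\delta(S))\ge\min\{\omega(S),W-\omega(S)\}\qquad\text{for all }S\subseteq T .$$

*Proof.* Minimize $\ell^Tx$ over $x\ge0$ subject to

$$\sum_{i<j}x_{ij}\rho_{ij}\ge\frac2W\sum_{i<j}\omega_i\omega_j\rho_{ij}\qquad\text{for all }\rho\text{ of negative type.}$$

Cut semimetrics are of negative type, so every feasible $x$ satisfies the required inequalities. The program is strictly feasible. By conic duality, its value is the maximum of the right hand side over all $\rho\le\ell$ of negative type. This is $O(\mu\sqrt{\log t})$ by (6).

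Separation is a semidefinite program, so the ellipsoid method applies. With the normalization $\sum\rho_{ij}=1$, the right hand side is at least $2/W$. An additive error of $1/W$ is therefore removed by doubling $x$. □

For $j\in\mathbb Z$, let $T_j\subseteq T$ be a maximal set with pairwise distances above $2^j$. Put

$$\Psi:=\sum_j2^j(|T_j|-1).$$

**Lemma 13.** *Given $x\ge0$ on the pairs of $T$, we can find in polynomial time an integral $\hat x\ge0$ with $\hat x(\delta(S))\ge x(\delta(S))$ for all $S\subseteq T$ and $\ell^T\hat x=O(\ell^Tx+\Psi)$.*

*Proof.* Class $j$ consists of the pairs with length in $(2^{j+3},2^{j+4}]$. We process the classes in decreasing order. Let $c_j$ be the cost of class $j$ when it is processed.

For a pair $vv'$ of this class, choose $o,o'\in T_j$ within distance $2^j$ of $v$ and $v'$, respectively. Replace its capacity by the same capacity on $vo$, $oo'$ and $o'v'$. No cut loses capacity. The pairs $vo$ and $o'v'$ are trivial or belong to lower classes, and together they cost at most $c_j/4$. Hence $\sum_jc_j\le\frac43\ell^Tx$.

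The middle pairs $oo'$ form a graph on $T_j$ with lengths at most $18\cdot2^j$ and total capacity at most $c_j/2^{j+3}$. By Batson, Spielman and Srivastava [6], we can compute a reweighted subgraph with $O(|T_j|)$ edges in which each cut has between one and two times its former capacity. In particular, the total capacity at most doubles.

We round this subgraph up and add it to $\hat x$, at cost $O(c_j+2^j|T_j|)$. If the class is non-empty, then $|T_j|\ge2$. Summing over the classes gives the bound. □

**Lemma 14.** $\Psi=O(\mu\log\log(4t))$.

*Proof.* Take two disjoint subsets of $T_j$ of size $\lfloor|T_j|/2\rfloor$. The distance to the first, truncated at $2^j$, is a $1$-Lipschitz function that equals $2^j$ on the second. Since $\omega_i\ge1$ on $T$, every term of $\Psi$ is at most $2\mu$.

The terms with $2^j\le\mu/W$ sum to at most $2t\mu/W\le2\mu$.

By (6) with $\rho=\ell$, some $o\in T$ has $\sum_i\omega_i\ell_{io}=O(\mu\log t)$. The weighted median $r$ of the distances to $o$ is thus $O((\mu/W)\log t)$. At most one node of $T_j$ is within $2^{j-1}$ of $o$. So the terms with $2^j\ge4r$ sum to at most

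$$\sum_{i:\ \ell_{io}>2r}4\ell_{io}\le8\sum_i\omega_i|\ell_{io}-r|\le8\mu .$$

Only $O(\log\log(4t))$ terms remain. □

**Theorem 15.** *For a Hose polytope $\mathfrak H$ with integral bounds, $t\ge2$ non-trivial intervals and imbalance $\kappa$, a deterministic polynomial time algorithm finds feasible integral capacities of cost $O(\kappa\sqrt{\log t})\cdot\mathrm{lp}(\mathfrak H)$. If the interval midpoints sum to zero, it is an $O(\sqrt{\log n})$-approximation algorithm.*

*Proof.* Choose an integral scenario $b^0\in\mathfrak H$ and buy an integral minimum cost flow for it. This costs at most $\mathrm{lp}(\mathfrak H)$.

Compute $x$ by Lemma 12 and round it by Lemma 13. Install each $\hat x_{ij}$ along a shortest path between $i$ and $j$. By Lemmas 11 and 14, the additional cost is $O(\kappa\sqrt{\log t})\cdot\mathrm{lp}(\mathfrak H)$.

Every $b\in\mathfrak H$ and every $S\subseteq V$ satisfy

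$$|b(S)|\le|b^0(S)|+\min\{\omega(S),W-\omega(S)\}.$$

The flow pays for the first term and $\hat x$ for the second, so all cut-set inequalities hold. □
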